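\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newcommand{\vect}[1]{\boldsymbol{#1}}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\Int}{\operatorname{int}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Exact Verification of the Inclusion of Ellipsoids\\ in Subcubic Bit Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Calbert, Egidio and Jungers showed that an $n$-dimensional ellipsoid lies inside another one exactly when the maximum of a scalar concave function is at least $-1$. Their method starts with $O(n^3)$ floating-point operations and cannot recognize that two boundaries touch. We show that, for rational data of $L$ bits, strict inclusion, inclusion with contact and non-inclusion can be told apart exactly by a Monte Carlo algorithm using $\Ot(n^{2.56}L)$ bit operations. Nothing is assumed about the margin, the conditioning or the multiplicity of eigenvalues. The best bound that we can obtain from earlier work is $\Ot(n^{3.38}L)$. The main step computes the concave function exactly, by using low-rank feedback to keep the Taylor coefficients of a transfer matrix short.
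\end{abstract}

\section{Introduction}

Invariant sets and uncertainty sets in control are often ellipsoids, and certifying a design then amounts to checking that one of them lies inside another \citep{boyd}. These sets are usually made as large or as small as the constraints allow. The inclusions to be checked are therefore tight or nearly so, and rounding errors can change the answer.

\citet[Thm.~1]{cej} characterize the inclusion $\E\subseteq\E_0$ of two $n$-ellipsoids by the maximum $\ell^*$ of a scalar concave \emph{dual function}. They build this function by a diagonalization, which takes $O(n^3)$ floating-point operations and is treated as exact. They then maximize it by bisection, which is inconclusive when $\ell^*$ is too close to the threshold $-1$.

This paper turns their criterion into an exact test whose cost, counted in bit operations, grows more slowly than $n^3$. Let $\omega\in(2,3]$ be such that $n\times n$ matrices can be multiplied by a bilinear algorithm over $\Q$ in $O(n^\omega)$ operations, and put
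\begin{equation}\label{eq:theta}
\theta=\omega+\frac{3-\omega}{\omega+1}.
\end{equation}
Then $\theta<3$ whenever $\omega<3$. The value $\omega=2.372$ \citep{alman} gives $\theta<2.559$, and the exponent $9/4$ announced by \citet{openai} would give $\theta<2.49$. For data of $L$ bits and any fixed $\delta>0$, the contributions are the following:
\begin{itemize}[leftmargin=*]
\item we decide whether $\ell^*$ is greater than, equal to or less than $-1$, for an arbitrary pair of ellipsoids, in $\Ot(n^{\theta+\delta}L)$ bit operations (Theorem~\ref{th:main}).
\item as the main step, we compute the transfer function $\vect v^\top(\m A_0+z\m A)^{-1}\vect v$ of an integer pencil exactly within the same bound (Proposition~\ref{prop:pencil}).
\item we obtain $N$ bits of $\ell^*$ at an additional cost of only $\Ot(n^\delta N)$.
\end{itemize}

\textbf{Literature Review:}
Computing $\ell^*$ is a trust-region subproblem, and the stationarity condition for the dual function is the secular equation of \citet{more}. Fast approximate methods include those of \citet{ye}, \citet{hazan} and \citet{adachi}. None of them decides equality with a threshold.

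\citet{vavasis} showed that the exact decision problem over a ball is solvable in polynomial time. The best bound that we can assemble from the literature for two ellipsoids is $\Ot(n^{\omega+1}L)$. One first computes the dual function modulo $O(nL)$ primes. One then isolates and refines its critical points with the algorithm of \citet{msw}, which alone takes $\Ot(n^3L)$. The characteristic polynomial of a single integer matrix can be found in $(n^{2.698}L)^{1+o(1)}$ bit operations \citep{kv}, and \citet{villard} computes it over any commutative ring in $O(n^\omega)$ ring operations. For two ellipsoids with shape matrices $\m P$ and $\m P_0$, however, the relevant matrix is $\m P^{-1}\m P_0$, whose entries generally have about $nL$ bits. This is the obstacle that our main step removes.

Several ideas are borrowed. Recovering a block transfer matrix from a few Taylor coefficients underlies the algorithm of \citet{kv}. Low-rank modifications are used by \citet{egv} to reach invariant factors and by \citet{panqian} to improve conditioning. Splitting long columns into digits is the partial linearization used by \citet{bls23}. Lemma~\ref{lem:dominant} is a variant of the rightmost-eigenvalue characterization of \citet{adachi}, and Lemma~\ref{lem:eval} adapts the modular composition method of \citet{ku} to real numbers.

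\textbf{Notations:}
Matrices and vectors are written in bold, $\|\cdot\|$ is the Euclidean or spectral norm, and logarithms are binary. We write $\operatorname{E}(\vect c,\m P)=\{\vect x:(\vect x-\vect c)^\top\m P(\vect x-\vect c)\le1\}$ for $\m P\succ\m 0$. As in \citet{cej}, $\E\subseteq_0\E_0$ means that $\E\subseteq\E_0$ and that the boundaries meet. Costs refer to a random-access machine. The symbol $\Ot$ hides factors polylogarithmic in the parameters, and constants may depend on $\omega$ and $\delta$. We assume $n\ge2$ and $L\ge\log n$, which affects only hidden factors.

\textbf{Outline:}
Section~\ref{sec:prelim} restates the inclusion problem algebraically and lists the results that we quote. Section~\ref{sec:main} computes the dual function, locates its maximum and proves the main theorem. Section~\ref{sec:conclusion} describes what remains open.

\section{Preliminary Results}\label{sec:prelim}

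\subsection{The Inclusion of Ellipsoids}

Let $\E=\operatorname{E}(\vect c,\m P)$ and $\E_0=\operatorname{E}(\vect c_0,\m P_0)$. We say that they have \emph{$L$-bit data} if
\[
\m P=\m A/d,\qquad \m P_0=\m A_0/d,\qquad \vect c-\vect c_0=\vect e/d,
\]
where $d>0$ and the entries of $\m A,\m A_0,\vect e$ are integers of at most $L$ bits.

Let $a_1\ge\dots\ge a_n>0$ be the eigenvalues of $\m A^{-1}\m A_0$, with $\m A$-orthonormal eigenvectors $\vect p_1,\dots,\vect p_n$. For $\vect v\in\Z^n$, define
\begin{equation}\label{eq:g}
g_{\vect v}(z)=\vect v^\top(\m A_0+z\m A)^{-1}\vect v=\sum_{i=1}^n\frac{(\vect v^\top\vect p_i)^2}{z+a_i}.
\end{equation}
Undoing the change of variables of \citet[Lemma~1]{cej} shows that their dual function is $-\varphi$, where
\begin{equation}\label{eq:phi}
\varphi(\beta)=\beta+\frac{\vect e^\top\m A_0\vect e-g_{\m A_0\vect e}(-\beta)}{d^3}
=\beta+\frac{\vect e^\top\m A_0\vect e}{d^3}+\sum_{i=1}^n\frac{w_i}{\beta-a_i},\qquad w_i\ge0.
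\end{equation}
Put $\gamma=\inf_{\beta>a_1}\varphi(\beta)=-\ell^*$. By their Theorem~1 and Corollary~2, $\gamma$ is the maximum of $(\vect x-\vect c_0)^\top\m P_0(\vect x-\vect c_0)$ over $\E$, and
\begin{equation}\label{eq:three}
\E\subset\Int\E_0\iff\gamma<1,\qquad
\E\subseteq_0\E_0\iff\gamma=1,\qquad
\E\not\subseteq\E_0\iff\gamma>1.
\end{equation}

Suppose that $\vect v$ has $O(L)$-bit entries. By Cramer's rule and the bounds of Hadamard and Mignotte, $g_{\vect v}$ and $\varphi$, in lowest terms, are quotients of integer polynomials of degree at most $n+1$ with $O(nL)$-bit coefficients. The next lemma identifies the minimizer of $\varphi$, including the case in which it is the endpoint $a_1$.

\begin{lemma}\label{lem:dominant}
Let $q$ be a polynomial with $q(a_1)=0$ whose roots all lie in $\{a_1,\dots,a_n\}$. Let $f$ be the product of $q$ and the numerator of $\varphi'$ in lowest terms. Then the largest modulus $\beta^*$ of a root of $f$ is itself a root of $f$, it is not a pole of $\varphi$, and $\gamma=\varphi(\beta^*)$.
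\end{lemma}

\begin{proof}
On $(a_1,\infty)$, the function $\varphi'(\beta)=1-\sum_i w_i/(\beta-a_i)^2$ is nondecreasing and tends to $1$. Define $\beta^*=\inf\{\beta>a_1:\varphi'(\beta)\ge0\}$. If $\beta^*>a_1$, then $\varphi'(\beta^*)=0$. If $\beta^*=a_1$, then $q(\beta^*)=0$, and $a_1$ is not a pole, since $\varphi'$ would otherwise tend to $-\infty$ there. In both cases $f(\beta^*)=0$, $\varphi(\beta^*)=\gamma$ and
\[
\sum_{i:\,w_i>0}\frac{w_i}{(\beta^*-a_i)^2}\le1 .
\]
If $|z|>\beta^*$, then $|z-a_i|>\beta^*-a_i\ge0$ for every $i$. Hence $q(z)\ne0$ and $|1-\varphi'(z)|<1$, so $f(z)\neq0$.
\end{proof}

\subsection{Tools from Computer Algebra}

We use without comment the quasi-linear algorithms for multiplication, multimodular reduction, Chinese remaindering, rational reconstruction, interpolation and Pad\'e approximation. The squarefree part of an integer polynomial of degree $\nu$ with $\tau$-bit coefficients takes expected time $\Ot(\nu^2+\nu\tau)$. All of these are in \citet{gg}. We also quote the following results.

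\begin{enumerate}[label=(T\arabic*),leftmargin=*]
\item\label{T:smith} Let $\m Z\in\Z^{m\times m}$ be nonsingular with $h$-bit entries. A Las Vegas algorithm computes in $\Ot(m^\omega h)$ bit operations its Smith form $\operatorname{diag}(s_1,\dots,s_m)=\m\Phi\m Z\m\Psi$, together with column $i$ of $\m\Psi$ and row $i$ of $\m\Phi$ modulo $s_i$ for every $i$. Here $\m\Phi$ and $\m\Psi$ are unimodular. This is the outer product adjoint formula of \citet{bls23}.
\item\label{T:lift} For the same $\m Z$, with $h\ge\log m$, let $p\nmid\det\m Z$ be a prime of $O(h)$ bits. If $\m C$ has $\mu$ columns and $\mu\log p^a=O(mh)$, then $\m Z^{-1}\m C\bmod p^a$ can be computed in $\Ot(m^\omega h)$ bit operations \citep{sto05,bls19}. Likewise, let $\m D(z)$ be an $m\times m$ polynomial matrix of degree at most $k$ over a field, with $\m D(0)$ nonsingular. Then $O(mk)$ terms of one column of $\m D^{-1}$ take $\Ot(m^\omega k)$ field operations \citep{sto03}.
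\item\label{T:approx} Let $\m F(z)$ be an $m\times O(m)$ polynomial matrix over a field. A column-reduced basis of the module $\{\vect x:\m F\vect x\equiv\vect 0\bmod z^k\}$ takes $\Ot(m^\omega k)$ field operations \citep{gjv}.
\item\label{T:rosen} A $\Q[y]$-module of finite dimension $\nu$ with at most $m$ nontrivial invariant factors has elements $\vect r_1,\dots,\vect r_m$ such that the $y^j\vect r_i$ with $j<\lceil\nu/m\rceil$ span it over $\Q$. This is the structure theorem of \citet{rosenbrock} for controllability indices that are as equal as possible.
\item\label{T:ku} For fixed $r$, a polynomial over $\Z/p\Z$ in $r$ variables with partial degrees below $\eta$ can be evaluated at $\eta^r$ points in $(\eta^r\log p)^{1+o(1)}$ bit operations (\citealp{ku}; see also \citealp[Thm.~3.2]{ghosh}).
\item\label{T:pan} Let $G$ be a polynomial of degree $k$ with all its roots in the closed unit disc, and let $B\ge k\log k$. In $\Ot(kB)$ bit operations one can compute the roots of a polynomial $\widetilde G$ with $\|G-\widetilde G\|_1\le2^{-B}\|G\|_1$ (\citealp{pan}; see also \citealp[Thm.~2]{msw}).
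\end{enumerate}

Random integers are drawn uniformly from $\{1,\dots,S\}$, where $S$ is a large fixed power of $n$. Random primes are drawn from the primes below a large fixed power of $nL$. \emph{With high probability} means that raising these powers makes the failure probability smaller than any fixed negative power of $n$. In particular, $(nL)^{O(1)}$ random primes are, with high probability, distinct and coprime to a given nonzero integer of $(nL)^{O(1)}$ bits. Las Vegas routines are cut off at twice their expected time and restarted up to $O(\log n)$ times.

\section{Main Results}\label{sec:main}

\subsection{Computing the Dual Function}

Recovering $g_{\vect v}$ takes $O(nL)$ primes, and each costs $n^\omega$ operations if we work with the pencil itself. We will instead pass through a sequence of ever smaller transfer matrices, and use many primes only for the small ones. Each is stored through a few Taylor coefficients at the \emph{nodes} $\sigma=0,1,\dots,K-1$. The Taylor coefficients of $(\m A_0+z\m A)^{-1}$ are too long for this purpose, because their denominators are powers of a determinant. We remove these denominators by feedback.

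In this subsection all matrices have size $O(n)$ and all bounds $h$ satisfy $h\ge\log n$. A rational matrix has \emph{height} at most $h$ if it is an integer matrix divided by a positive integer, with all these integers at most $2^h$ in absolute value.

A matrix $\m H(z)$ over $\Q(z)$ is \emph{$h$-bounded} if, at each node, it has no pole and there is a positive integer $s\le2^h$ with the following property: for all $j\ge0$, the $j$-th Taylor coefficient times $s^{j+1}$ is an integer matrix with entries at most $2^{(j+1)h}$ in absolute value. The sum and the product of two $h$-bounded matrices are $O(h)$-bounded. So is $\m H^{-1}$, provided that $\m H(\sigma)^{-1}$ has height $O(h)$ at each node. This follows from the Neumann series, whose $j$-th coefficient is a sum of at most $2^j$ products of at most $2j+1$ factors.

A square matrix $\m H(z)$ has \emph{fraction degree} at most $k$ if $\m H=\m N\m D^{-1}=\widetilde{\m D}^{-1}\widetilde{\m N}$ for polynomial matrices of degree at most $k$. Both fractions can then be taken coprime. The McMillan degree of $\m H$, poles at infinity included, is at most the largest degree of a maximal minor of $\binom{\m D}{\m N}$. See \citet[Ch.~6]{kailath} for these facts.

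Finally, suppose that a principal block $\m H_{JJ}$ is nonsingular. \emph{Pivoting on $J$} means exchanging the roles of the inputs $\vect x_J$ and the outputs $\vect y_J$ in $\vect y=\m H\vect x$. If $I$ is the complement of $J$, the result is
\begin{equation}\label{eq:pivot}
\begin{pmatrix}
\m H_{II}-\m H_{IJ}\m H_{JJ}^{-1}\m H_{JI}&\m H_{IJ}\m H_{JJ}^{-1}\\
-\m H_{JJ}^{-1}\m H_{JI}&\m H_{JJ}^{-1}
\end{pmatrix}.
\end{equation}
Pivoting only swaps rows between $\m D$ and $\m N$, and columns (up to sign) between $\widetilde{\m D}$ and $\widetilde{\m N}$. It therefore preserves the fraction degree and the McMillan degree.

The first lemma designs the feedback at one node. The inverse of an $m\times m$ matrix of height $h$ may have height about $mh$. A border of width $O(m')$ divides this by $m'$.

\begin{lemma}\label{lem:border}
Let $\m Z\in\Q^{m\times m}$ be nonsingular of height at most $h$, let $1\le m'\le m$, and put $b=\lceil mh/m'\rceil$. In $\Ot(m^\omega h)$ bit operations one can find, with high probability, integer matrices $\m U,\m V,\m F$, with $\m F$ square of size $O(m')$, such that
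\[
\widehat{\m Z}=\begin{pmatrix}\m Z&\m U\\ \m V&\m F\end{pmatrix}
\]
is nonsingular and both $\widehat{\m Z}$ and $\widehat{\m Z}^{-1}$ have height $O(b)$.
\end{lemma}

\begin{proof}
If $s_0\le2^h$ is a denominator of $\m Z$ and $(\m U,\m V,\m F)$ works for $s_0\m Z$, then $(\m U,\m V,s_0\m F)$ works for $\m Z$. So we may assume that $\m Z$ is an integer matrix.

\emph{Step 1: the norm of the inverse.}
Let $\mathcal W\subseteq\R^{m''}$ be a fixed subspace of dimension $m'$, with $m''\le2m$, and let $\m X$ be a random integer $m''\times m'$ matrix. We claim that, with high probability,
\begin{equation}\label{eq:embed}
\|\m X^\top\vect x\|\ge\|\vect x\|\qquad\text{for all }\vect x\in\mathcal W.
\end{equation}
Let the columns of $\m Q$ be an orthonormal basis of $\mathcal W$. The distance from column $j$ of $\m Q^\top\m X$ to the span of the other columns is at least $|\vect u^\top\m X_j|$, for a unit vector $\vect u$ independent of the column $\m X_j$. Some entry of $\vect u$ is at least $(2m)^{-1/2}$ in absolute value, so this distance is below $m$ with probability $O(m^{3/2}/S)$. If no distance is below $m$, the rows of $(\m Q^\top\m X)^{-1}$ have norm at most $1/m$, which gives~\eqref{eq:embed}.

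Since $|\det\m Z|\ge1$ and $\|\m Z\|\le m2^h$, all but the $m'$ smallest singular values of $\m Z$ are at least $2^{-O(b)}$. Let $\mathcal W$ be spanned by the left singular vectors of those $m'$ values. Write a unit vector as $\vect x=\vect x_1+\vect x_2$, with $\vect x_1\perp\mathcal W$ and $\vect x_2\in\mathcal W$. Then
\[
\|\m Z^\top\vect x\|\ge2^{-O(b)}\|\vect x_1\|,\qquad
\|\m X^\top\vect x\|\ge\|\vect x_2\|-\|\m X\|\,\|\vect x_1\|.
\]
Hence all $m$ singular values of $[\m Z,\m X]$ are at least $2^{-O(b)}$. Append $m'$ random rows and repeat the argument with $\mathcal W=\ker[\m Z,\m X]$. We get a square matrix with $O(h)$-bit entries whose inverse has norm $2^{O(b)}$. It suffices to border this matrix, so we rename it $\m Z$ and its size $m$, keeping $b$ unchanged.

\emph{Step 2: the denominator of the inverse.}
Apply \ref{T:smith}, ordering the invariant factors so that $s_{i+1}\mid s_i$. Put $s=s_{m'+1}$ and $t_i=s_i/s$ for $i\le m'$. As $|\det\m Z|\le2^{O(mh)}$, we have $s\le2^{O(b)}$. Let $\vect u_i$ be column $i$ of $\m\Psi$ and $\vect v_i^\top$ row $i$ of $\m\Phi$, both reduced to $[0,t_i)$. Then
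\begin{equation}\label{eq:outer}
s\m Z^{-1}\equiv\sum_{i\le m'}\vect u_i\vect v_i^\top/t_i\pmod{\Z},
\qquad \m Z\vect u_i\equiv\vect 0\pmod{t_i}.
\end{equation}

Let $t_i$ have $\lambda_i$ digits in base $2^b$, so that $\sum_i\lambda_i=O(m')$. Expand $t_i=\sum_l2^{lb}t_{il}$ and $\vect u_i=\sum_l2^{lb}\vect u_{il}$ in that base, with $0\le l<\lambda_i$. Using the pairs $(i,l)$ as indices, define three matrices:
\begin{itemize}[leftmargin=*,nosep]
\item $\m U_0$ has columns $\vect u_{il}$.
\item $\m W$ has as rows the fractional parts of $2^{lb}\vect v_i^\top/t_i$.
\item $\m F_0$ is block diagonal. Its block $i$ maps $(y_{il})_l$ to the numbers $2^by_{il}-y_{i,l+1}$ for $l<\lambda_i-1$, followed by $\sum_lt_{il}y_{il}$.
\end{itemize}
The matrix $\m V_0=\m F_0\m W$ is integral by construction, and $\m T=s\m Z^{-1}-\m U_0\m W$ is integral by~\eqref{eq:outer}. By Step~1, the integer matrix
\[
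\m Y=\begin{pmatrix}\m T&\m U_0\\-\m V_0&\m F_0\end{pmatrix}
\]
has height $O(b)$.

Next, $\|\m F_0^{-1}\|\le2^{O(b)}$. Indeed, suppose that $\|\m F_0\vect y\|_\infty\le1$, fix $i$, and write $\lambda=\lambda_i$. Backward substitution gives $|y_{il}-2^{-(\lambda-1-l)b}y_{i,\lambda-1}|\le1$. The last row of the block then gives $t_i2^{-(\lambda-1)b}|y_{i,\lambda-1}|\le1+\lambda2^b$, and $t_i\ge2^{(\lambda-1)b}$.

The Schur complement of $\m F_0$ in $\m Y$ is $s\m Z^{-1}$. We may therefore define
\begin{equation}\label{eq:Zhat}
\widehat{\m Z}=s\m Y^{-1}=
\begin{pmatrix}
\m Z&-\m Z\m U_0\m F_0^{-1}\\
\m W\m Z&s\m F_0^{-1}-\m W\m Z\m U_0\m F_0^{-1}
\end{pmatrix}.
\end{equation}
Its norm is $2^{O(b)}$ and its inverse $\m Y/s$ has height $O(b)$. It remains to see that it is integral. The rows of $\m F_0$ show that, if $\m F_0\vect y$ is integral, then
\begin{equation}\label{eq:chain}
y_{il}\equiv2^{lb}y_{i0},\qquad t_iy_{i0}\equiv0,\qquad
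\m U_0\vect y\equiv\sum_iy_{i0}\vect u_i\pmod\Z .
\end{equation}
With~\eqref{eq:outer}, this shows that $\m Z\m U_0\m F_0^{-1}$ is integral. Thus every column $\binom{\vect x}{\vect y}$ of $\widehat{\m Z}$ has $\vect x$ integral. Since $\m Y\widehat{\m Z}=s\m I$, both $\m F_0\vect y$ and $\m U_0\vect y$ are integral. By~\eqref{eq:chain}, the combination of the first $m'$ columns of $\m\Psi$ with coefficients $y_{i0}$ is integral. As $\m\Psi$ is unimodular, the $y_{i0}$ are integers, and hence so are all the $y_{il}$.

\emph{Step 3: the cost.}
The matrix $\m T$ is never formed. Expanding each $\vect v_i/t_i$ to $\lambda_i+O(1)$ digits costs $\Ot(mm'b)=\Ot(m^2h)$. This gives $\m W$ to $O(b)$ bits, and $\m V_0$ by rounding. After the entries of $\m U_0$ and $\m V_0$ are split into $h$-bit pieces, $\m Z\m U_0$ and $\m V_0\m Z$ are products of size $O(m)$ with $O(h)$-bit entries. As $\m W=\m F_0^{-1}\m V_0$, the remaining operations in~\eqref{eq:Zhat} involve two dimensions of size $O(m')$. Performed modulo $O(b)$ random primes, they cost $\Ot(b\,(m/m')\,m'^\omega)$, which is $\Ot(m^\omega h)$.
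\end{proof}

A small block of a transfer matrix may have a large fraction degree. The second lemma prevents this by keeping some random inputs and outputs alongside the block.

\begin{lemma}\label{lem:compress}
Let $\m H(z)$ be an $m\times m$ matrix over $\Q(z)$ with no pole at $0$, fraction degree at most $k$, and McMillan degree at most $\nu=O(n)$. Let $\m E$ consist of columns of the identity. Let $\m R,\widetilde{\m R}$ be $m\times m'$ polynomial matrices of degree $k$ with random integer coefficients. With high probability, $[\m E,\widetilde{\m R}]^\top\m H\,[\m E,\m R]$ has fraction degree at most $4k+\lceil\nu/m'\rceil$.
\end{lemma}

\begin{proof}
In the variable $y=1/z$ the matrix $\m H$ is proper. It has a coprime fraction $\m N\m D^{-1}$ in $y$ with $\m D$ column reduced, $\deg\m D\le k$ and $\deg\det\m D\le\nu$. The module $\mathcal M=\Q[y]^m/\m D\Q[y]^m$ thus has dimension at most $\nu$ and is spanned by the vectors of degree below $k$.

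Let $\nu'$ be the sum of the degrees of its $m'$ largest invariant factors, and let $f$ be the next one, with missing factors taken to be $1$. Put $\kappa=\lceil\nu/m'\rceil$. Then $\deg f\le\kappa$ and $\dim f\mathcal M=\nu'-m'\deg f$. Every submodule $\mathcal N$ with $m'$ generators satisfies
\begin{equation}\label{eq:dim}
\dim\mathcal N\le\dim f\mathcal N+m'\deg f\le\nu',
\end{equation}
and $\dim\mathcal N=\nu'$ forces $f\mathcal M=f\mathcal N\subseteq\mathcal N$.

Put $\m R'(y)=y^k\m R(1/y)$, and define $\widetilde{\m R}'$ likewise. By \ref{T:rosen}, for some rational choice of coefficients the columns of $\m R',y\m R',\dots,y^{\kappa-1}\m R'$ span a subspace of $\mathcal M$ of dimension $\nu'$. This is witnessed by a minor of degree at most $\nu$ in the coefficients. By the Schwartz--Zippel lemma, it holds with high probability for the random choice. By~\eqref{eq:dim}, this subspace is then a submodule and contains $f\mathcal M$.

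Consequently, modulo $\m D$, the columns of $f\m E$ and of $y^\kappa\m R'$ are combinations of the columns of $\m R'$ with coefficients of degree below $\kappa$. These relations form a nonsingular block triangular matrix $\m D'$ of degree at most $\kappa$ such that $\m D^{-1}[\m E,\m R']\m D'$ is polynomial. Hence $[\m E,\widetilde{\m R}']^\top\m H[\m E,\m R']\m D'$ is polynomial. Its degree is at most $2k+\kappa$, because $\m H$ is proper. Returning to $z$ and restoring the factors $z^k$ in $\m R$ and $\widetilde{\m R}$ adds at most $2k$ to the degree. The left fraction is obtained by transposition.
\end{proof}

The third lemma is a standard form of matrix rational interpolation.

\begin{lemma}\label{lem:pade}
Over a field in which the nodes are distinct, let $\m H=\m N\m D^{-1}=\widetilde{\m D}^{-1}\widetilde{\m N}$ have size $m$. Suppose that these four matrices have degree at most $k$, and that $\m D,\widetilde{\m D}$ are nonsingular at the nodes. Let $2k<Ki=O(k)$. From the first $i$ Taylor coefficients of $\m H$ at each node, a right fraction with the same properties can be computed in $\Ot(m^\omega k)$ field operations.
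\end{lemma}

\begin{proof}
Let $\pi=\prod_\sigma(z-\sigma)^i$, and interpolate $\overline{\m H}=\m H\bmod\pi$. By \ref{T:approx}, compute a column-reduced basis of the solutions $(\vect x,\vect y,\vect r)$ of
\[
\overline{\m H}\vect x-\vect y-\pi\vect r\equiv\vect 0\pmod{z^{Ki+k+1}}.
\]
For a solution of degree at most $k$, this congruence is an equality. Then $\widetilde{\m N}\vect x-\widetilde{\m D}\vect y$ is a multiple of $\pi$ of degree at most $2k$, so it vanishes and $\vect y=\m H\vect x$. Such a solution is determined by $\vect x$, so at most $m$ basis vectors have degree at most $k$.

Because the basis is column reduced, these vectors generate every solution of degree at most $k$. This includes the columns of $(\m D,\m N,(\overline{\m H}\m D-\m N)/\pi)$. So there are exactly $m$ of them. Their $\vect x$-block is a left divisor of $\m D$, and is therefore nonsingular at the nodes.
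\end{proof}

We can now combine the three lemmas.

\begin{proposition}\label{prop:pencil}
Fix $\delta>0$. Let $\m A,\m A_0\succ\m 0$ and $\vect v$ have integer entries of $O(L)$ bits. With high probability, $g_{\vect v}$ can be computed in lowest terms in $\Ot(n^{\theta+\delta}L)$ bit operations.
\end{proposition}

\begin{proof}
Take $K=\lceil n^{(3-\omega)/(\omega+1)}\rceil$ nodes, so that $Kn^\omega=O(n^\theta)$. Choose integers
\[
K=k_1\le k_2\le\dots\le k_T=\lceil n^{2/(\omega+1)}\rceil,\qquad k_{t+1}/k_t=O(n^{\delta/3}),
\]
with $T$ bounded in terms of $\delta$. Put $k_0=1$ and $m_t=\lceil n/k_t\rceil$. Since $T$ is bounded, the constants below may grow with $t$.

Call a square matrix $\m H(z)$ a \emph{model} if it has no pole at the nodes and has an index $0$ and a set of other indices $J$ such that $\m H_{JJ}$ is nonsingular at the nodes and
\[
g_{\vect v}=\m H_{00}-\m H_{0J}\m H_{JJ}^{-1}\m H_{J0}.
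\]
In other words, pivoting on $J$ puts $g_{\vect v}$ in position $(0,0)$. We start from the model
\[
\m H^{(0)}=\begin{pmatrix}0&-\vect v^\top\\ \vect v&\m A_0+z\m A\end{pmatrix}.
\]
For $t=1,\dots,T$, we construct a model $\m H^{(t)}$ that has size $O(m_t)$, has $|J|\ge m_t$, has fraction degree at most $\kappa_t=O(k_t)$, and is $O(k_tL)$-bounded. We store its first $i_t=\lfloor2\kappa_t/K\rfloor+1=O(k_t/K)$ Taylor coefficients at each node. These have height $O(k_t^2L/K)$.

\emph{Step 1: the next model.}
Let $\m H=\m H^{(t)}$. At each node $\sigma$, apply Lemma~\ref{lem:border} to $\m H_{JJ}(\sigma)$ with $m'=m_{t+1}$, so that $b=O(k_{t+1}L)$. Pad the borders with identity blocks to a common width, which is $O(m_{t+1})$ and at least $m_{t+1}$. Interpolate them by polynomial matrices $\m U(z),\m V(z),\m F(z)$ of degree below $K$. Their values at the nodes are integers, so their coefficients have denominator dividing $(K-1)!$. Since $K\log K\le k_{t+1}L$, they are $O(k_{t+1}L)$-bounded.

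Extend $\m H$ to a matrix $\m B$ by a new index set $J'$, setting $\m B_{JJ'}=\m U$, $\m B_{J'J}=\m V$, $\m B_{J'J'}=\m F$ and all other new entries to zero. Let $\widehat{\m H}$ be the principal block of $\m B$ on $J\cup J'$, and let $\m H^*$ be the result of pivoting $\m B$ on $J\cup J'$. It has three properties.
\begin{itemize}[leftmargin=*]
\item It is $O(k_{t+1}L)$-bounded. This follows from~\eqref{eq:pivot}, because $\widehat{\m H}(\sigma)^{-1}$ has height $O(k_{t+1}L)$ at each node.
\item It is a model, with $J'$ in the role of $J$. Indeed, $\det\m H^*_{J'J'}=\det\m H_{JJ}/\det\widehat{\m H}$ does not vanish at the nodes. Moreover, pivoting $\m H^*$ on $J'$ gives the same matrix as pivoting $\m B$ on $J$.
\item It has fraction degree $O(k_t+K)$ and McMillan degree $O(n)$. It suffices to check this for $\m B$. If $\m D$ is a left or right denominator of $\m H$, then $\operatorname{diag}(\m D,\m I)$ is one for $\m B$, which gives the first bound. For $t\ge1$, the second follows because $m_t(k_t+K)=O(n)$. For $t=0$, the matrix $\m B$ is polynomial, and each term of a minor takes $O(m_1)$ factors from the borders. Its minors thus have degree at most $n+O(m_1K)=O(n)$.
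\end{itemize}
Let $\m E$ select the indices $\{0\}\cup J'$, and define $\m H^{(t+1)}=[\m E,\widetilde{\m R}]^\top\m H^*[\m E,\m R]$ as in Lemma~\ref{lem:compress}, with $m'=m_{t+1}$. This is a model of size $O(m_{t+1})$ and fraction degree $O(k_{t+1})$. It is $O(k_{t+1}L)$-bounded because $\m H^*$, $\m R$ and $\widetilde{\m R}$ are. The calls to Lemma~\ref{lem:border} cost $\Ot(Km_t^\omega k_tL)$, which is $\Ot(Kn^\omega L)$.

\emph{Step 2: admissible primes.}
For $t\ge1$, the coprime fractions of $\m H^{(t)}$ have denominators that are nonsingular at the nodes. By the proof of Lemma~\ref{lem:pade}, the possible columns of a right fraction of degree at most $\kappa_t$ are the solutions of a linear system built from the stored coefficients. By Cramer's rule, this system has a basis of integer solutions of $(nL)^{O(1)}$ bits. Suitable small integer combinations of them give a fraction whose denominator is nonsingular at the nodes. The same holds on the left.

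The modular computations below are valid if the prime exceeds $K$, divides no denominator of the data, and keeps these two denominator matrices and the pivot blocks nonsingular at the nodes. This excludes only the divisors of a nonzero integer of $(nL)^{O(1)}$ bits, so random primes are admissible with high probability.

\emph{Step 3: the coefficients of $\m H^{(1)}$.}
At each node we need $O(1)$ coefficients of height $O(KL)$. We compute them modulo a power of a random prime with $O(KL)$ bits, and finish by rational reconstruction. The required derivatives of $\m U,\m V,\m F,\m R,\widetilde{\m R}$ at all the nodes cost $\Ot(nm_1K^2L)=\Ot(Kn^2L)$.

At a node $\sigma$, we then need $O(1)$ products and $O(1)$ linear solves with $\widehat{\m H}(\sigma)$, each with $O(m_1)$ columns. Block elimination reduces these to three kinds of operation:
\begin{itemize}[leftmargin=*,nosep]
\item solves with $\m A_0+\sigma\m A$, to which \ref{T:lift} applies because $m_1KL=O(nL)$;
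\item products with $\m A$, done by splitting the other factor into $L$-bit pieces;
\item products and inversions with two dimensions of size $O(m_1)$, which cost $\Ot(Km_1^\omega\cdot KL)$.
\end{itemize}
Each takes $\Ot(n^\omega L)$, so all the nodes take $\Ot(Kn^\omega L)$.

\emph{Step 4: the coefficients of $\m H^{(t+1)}$ for $t\ge1$.}
We use $O(k_{t+1}^2L/K)$ random primes. Modulo each of them, Lemma~\ref{lem:pade} recovers a fraction for $\m H^{(t)}$. We expand it to order $i_{t+1}$ at each node, and carry out the pivot and the products of Step~1 on truncated power series. This takes $\Ot(m_t^\omega k_{t+1})$ operations per prime. Reduction and reconstruction are quasi-linear in the number of residues, so the total cost is
\[
\Ot\!\left(\frac{m_t^\omega k_{t+1}^3L}{K}\right)
=\Ot\!\left(\frac{n^{\omega+\delta}k_T^{3-\omega}L}{K}\right)
=\Ot(n^{\theta+\delta}L).
\]
The last equality holds because $k_T^{3-\omega}=O(K^2)$.

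\emph{Step 5: recovering $g_{\vect v}$.}
We use $O(nL)$ random primes. Modulo each of them, recover a fraction for $\m H^{(T)}$ and pivot on $J$ by swapping rows. The new denominator is nonsingular at $0$. By \ref{T:lift}, we obtain $2n$ Taylor coefficients of $g_{\vect v}$ in $\Ot(m_T^\omega k_T)$ operations. Pad\'e approximation then gives $g_{\vect v}$ modulo the prime in lowest terms, normalized so that its denominator has constant term $1$.

With high probability, none of the primes divides the resultant of the numerator and the denominator of $g_{\vect v}$ (the case $g_{\vect v}=0$ is trivial). We have then found the reductions of the normalized fraction over $\Q$, whose coefficients have height $O(nL)$, and rational reconstruction applies. The cost is $\Ot(nL\,m_T^\omega k_T)=\Ot(n^{\omega+1}k_T^{1-\omega}L)=\Ot(n^\theta L)$.
\end{proof}

\subsection{Locating the Maximum}

We will need about $n^2L$ bits of the root $\beta^*$ of Lemma~\ref{lem:dominant}. At that precision, a single use of Horner's rule already costs $n^3L$. The next lemma avoids this by using the fact that the coefficients are much shorter than the precision.

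\begin{lemma}\label{lem:eval}
Fix $\delta>0$. Let $f\in\Z[x]$ have degree at most $\nu$ and coefficients at most $2^\tau$ in absolute value, and let $B\ge\tau\ge\nu$. Let $x$ be a dyadic number of $O(B)$ bits with $|x|\le2$. The first $k$ Taylor coefficients of $f$ at $x$ can be computed to within $2^{-B}$ in $\Ot(\nu^\delta(\nu\tau+kB))$ bit operations.
\end{lemma}

\begin{proof}
Fix an integer $r\ge6/\delta$ and put $\eta=\lceil(\nu+1)^{1/r}\rceil$. Writing exponents in base $\eta$ gives $f(y)=F(y,y^\eta,\dots,y^{\eta^{r-1}})$, where $F$ has the same coefficients as $f$ and partial degrees below $\eta$. We need $F(y_0,\dots,y_{r-1})\bmod t^k$, where $y_j=(x+t)^{\eta^j}\bmod t^k$.

Since $\|y_j\|_1\le3^{\eta^j}$, small errors in the $y_j$ are amplified by a factor of at most $2^{O(\tau)}$. It therefore suffices to know the $y_j$ to $w\tau$ binary places, for some integer $w=O(B/\tau)$. Repeated squaring gives this in $\Ot(kB)$ bit operations. Split the coefficients into digits in base $2^\tau$. The rounded $y_j$ is then the value at $s=2^\tau$ of $s^{-w}Y_j(t,s)$, where $Y_j\in\Z[t,s]$ has $\tau$-bit coefficients and degree $O(B/\tau)$ in $s$.

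It remains to compute exactly the Laurent polynomial $F(s^{-w}Y_0,\dots,s^{-w}Y_{r-1})$. Its degree in $t$ is $O(\eta k)$, its exponents of $s$ span a range of length $O(\eta B/\tau)$, and its coefficients have $\Ot(\eta\tau)$ bits. Take the first $\Ot(\eta\tau)$ primes that are large enough to supply an interpolation grid with $s\ne0$. Modulo each of them, evaluate the $Y_j$ on this grid of $O(\eta^2kB/\tau)$ points. Evaluate $F$ at the results by \ref{T:ku}, in batches of $\eta^r$ points, and interpolate. Chinese remaindering and the substitution $s=2^\tau$ finish the computation. The cost is
\[
\Ot\big(\eta\tau\cdot\nu^{\delta/2}(\nu+\eta^2kB/\tau)\big)=\Ot\big(\nu^\delta(\nu\tau+kB)\big).\qedhere
\]
\end{proof}

Few Taylor coefficients will be needed at high precision, because an integer polynomial cannot have many distinct roots in a very small disc.

\begin{lemma}\label{lem:lower}
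Let $f\in\Z[x]$ be squarefree, with degree at most $\nu$ and coefficients at most $2^\tau$ in absolute value, where $\tau\ge\nu$. If $b>0$ and $z\in\mathbb C$ is at distance at least $2^{-b}$ from every root, then $|f(z)|\ge2^{-b-5\sqrt{\nu\tau b}}$.
\end{lemma}

\begin{proof}
Let $\mu(s)$ be the number of roots within $2^{-s}$ of $z$. Any two roots satisfy $|\alpha-\alpha'|\le2\max(1,|\alpha|)\max(1,|\alpha'|)$, and two roots in this disc gain a further factor $2^{-s}$. The discriminant is a nonzero integer and the Mahler measure is at most $2^{2\tau}$. Hence $s\,\mu(s)(\mu(s)-1)\le\nu^2+4\nu\tau\le5\nu\tau$, and so $\mu(s)\le1+\sqrt{5\nu\tau/s}$. Therefore
\[
-\log|f(z)|\le\sum_\alpha\max\{0,-\log|z-\alpha|\}=\int_0^b\mu(s)\,ds\le b+5\sqrt{\nu\tau b}.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:root}
Fix $\delta>0$. Let $f\in\Z[x]$ have degree at most $\nu$ and coefficients at most $2^\tau$ in absolute value, where $\tau\ge\nu$. Suppose that the largest modulus $\beta^*$ of its roots is positive and is itself a root. Then $\beta^*$ can be computed to within $2^{-N}$ in expected $\Ot(\nu^\delta(\nu\tau+N))$ bit operations.
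\end{proposition}

\begin{proof}
Remove the zero roots and let $\nu$ be the exact degree, so that $2^{-\tau/\nu}\le\beta^*\le2^{\tau+1}$. Put $b_0=\lceil\tau/\nu+\log(8\nu)\rceil\ge4$. Replace $f$ by the squarefree part of $(4^{b_0}x)^\nu f(4^{-b_0}/x)$, and increase $\tau$ accordingly, to a value $O(\nu b_0)$ that is at least $3$. This changes $\tau$ by at most a logarithmic factor. The number $\rho=4^{-b_0}/\beta^*\le2^{-b_0}$ is a root of smallest modulus of the new $f$, and it suffices to find $N+O(\tau)$ bits of it.

Suppose that we know a dyadic $x\in[0,1]$ of $O(b)$ bits with $|x-\rho|\le2^{-b}$, where $b\ge b_0$. Initially $x=0$ and $b=b_0$. We show how to double $b$. Put
\[
\varepsilon=2^{-3b},\qquad B=\tau+3b+\lceil5\sqrt{3\nu\tau b}\,\rceil,\qquad k=\lceil2(B+3\tau+1)/b\rceil .
\]
Since $\tau=O(\nu b)$, we have $B=O(b+\sqrt{\nu\tau b})$ and $kB=O(b+\nu\tau)$.

Compute the first $k$ Taylor coefficients $f_j$ of $f$ at $x$ to within $2^{-B}$ by Lemma~\ref{lem:eval}, and call the results $\tilde f_j$. Let $G(t)=2^{3\tau}t^k+\sum_{j<k}\tilde f_jt^j$. The sum of all the $|f_j|$ is at most $2^{2\tau+1}$, so the leading coefficient of $G$ dominates and its roots lie in the unit disc. By \ref{T:pan}, we find in $\Ot(kB)$ bit operations the roots of a polynomial $\widetilde G$ with $\|G-\widetilde G\|_1\le2^{-B}$.

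Let $\Omega$ be the disc $|z-x|\le2^{1-b}$. On $\Omega$, the tail of the Taylor series and the added leading term together contribute at most $2^{3\tau+1-kb/2}\le2^{-B}$. Therefore $|f(z)-\widetilde G(z-x)|\le2^{2-B}$ on $\Omega$, and Lemma~\ref{lem:lower} gives
\begin{equation}\label{eq:rouche}
|f(z)-\widetilde G(z-x)|<|f(z)|
\end{equation}
for every $z\in\Omega$ at distance at least $\varepsilon$ from the roots of $f$.

By~\eqref{eq:rouche}, each zero of $\widetilde G(z-x)$ in $\Omega$ is within $\varepsilon$ of a root of $f$, so its modulus is at least $\rho-\varepsilon$. Next, consider the $\nu$ circles about $\rho$ of radii $\varepsilon,3\varepsilon,\dots,(2\nu-1)\varepsilon$, all of which lie in $\Omega$. Each of the other roots of $f$ is closer than $\varepsilon$ to at most one of them, so~\eqref{eq:rouche} holds on some circle. By Rouch\'e's theorem, $\widetilde G(z-x)$ has a zero within $2\nu\varepsilon$ of $\rho$.

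The smallest modulus of a zero in $\Omega$ is thus within $2\nu\varepsilon\le2^{-2b}/4$ of $\rho$, and rounding it gives the next $x$. Each step costs $\Ot(\nu^\delta(\nu\tau+b))$, and $O(\log(N+\tau))$ steps suffice.
\end{proof}

\subsection{An Exact Test for the Inclusion of Ellipsoids}

\begin{theorem}\label{th:main}
Fix $\delta>0$ and let $\theta$ be as in~\eqref{eq:theta}. There is a Monte Carlo algorithm that, given any two $n$-ellipsoids $\E$ and $\E_0$ with $L$-bit data, determines which of
\[
\E\subset\Int\E_0,\qquad \E\subseteq_0\E_0,\qquad \E\not\subseteq\E_0
\]
holds, using $\Ot(n^{\theta+\delta}L)$ bit operations. In particular, $\Ot(n^{2.56}L)$ bit operations suffice. Given $N$, it also computes $\ell^*$ to within $2^{-N}$ in $\Ot(n^{\theta+\delta}L+n^\delta N)$ bit operations. On every input, its output is correct with probability at least $3/4$.
\end{theorem}

\begin{proof}
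Draw a random integer vector $\vect u$. With high probability $\vect u^\top\vect p_1\ne0$. By~\eqref{eq:g}, the denominator of $g_{\vect u}(-\beta)$ can then serve as $q$ in Lemma~\ref{lem:dominant}. Compute $g_{\vect u}$ and $g_{\m A_0\vect e}$ by Proposition~\ref{prop:pencil}. Form $\varphi$ by~\eqref{eq:phi}, and then the polynomial $f$ of Lemma~\ref{lem:dominant}. It has degree at most $3n$ and $O(nL)$-bit coefficients, and Proposition~\ref{prop:root} applies to it.

Using an approximation of $\beta^*$ to within $1/4$, choose $\xi\in\{\beta^*,1/\beta^*\}$ with $\xi\le3/2$. Write $\varphi=\varphi_1/\varphi_2$ in lowest terms. If $\xi=1/\beta^*$, replace each $\varphi_j(x)$ by $x^{n+1}\varphi_j(1/x)$. Then $\gamma=\varphi_1(\xi)/\varphi_2(\xi)$ and $\varphi_2(\xi)\ne0$.

The minimal polynomial of $\xi$ over $\Z$ has degree at most $3n$ and Mahler measure $2^{O(nL)}$. Let $\psi$ be an integer polynomial of degree $O(n)$ with $O(nL)$-bit coefficients and $\psi(\xi)\ne0$. Its resultant with that minimal polynomial is a nonzero integer. Bounding the factors that come from the other conjugates gives $|\psi(\xi)|\ge2^{-O(n^2L)}$. Apply this to $\varphi_2$ and to $\varphi_1-\varphi_2$, and note that $|\varphi_2(\xi)|\le2^{O(nL)}$. We obtain an absolute constant $C$ such that
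\begin{equation}\label{eq:gap}
|\varphi_2(\xi)|\ge2^{-Cn^2L},\qquad\text{and either}\quad\gamma=1\quad\text{or}\quad|\gamma-1|\ge2^{-Cn^2L}.
\end{equation}

On $[-2,2]$, the polynomials $\varphi_1,\varphi_2$ and their derivatives are bounded by $2^{O(nL)}$. To obtain $\gamma=-\ell^*$ to within $2^{-N}$, it therefore suffices to compute $\xi$, and then $\varphi_1(\xi)$ and $\varphi_2(\xi)$, to $N+O(n^2L)$ bits. By Proposition~\ref{prop:root} and Lemma~\ref{lem:eval}, this costs $\Ot(n^\delta(n^2L+N))$. As $\theta>2$, the bound for computing $\ell^*$ follows.

Finally, take $N=\lceil Cn^2L\rceil+2$. By~\eqref{eq:gap}, the computed value is within $2^{-N}$ of $1$ exactly when $\gamma=1$. Otherwise it lies on the same side of $1$ as $\gamma$. By~\eqref{eq:three}, this decides among the three cases.
\end{proof}

\begin{remark}
The only source of error is the random choices, so contact is recognized as reliably as the other two cases. Taking the majority answer, or the median value, over $O(\log(1/\epsilon))$ independent runs lowers the error probability to $\epsilon$.\hfill$\triangle$
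\end{remark}

\subsection{Consequences of Theorem~\ref{th:main}}

\citet{cej} apply their criterion to find the smallest level set of a quadratic Lyapunov function that contains several ellipsoids. Theorem~\ref{th:main} makes it possible to check exactly whether a proposed level is the smallest one.

\begin{corollary}
Let each of $\E_1,\dots,\E_M$ have $L$-bit data together with $\operatorname{E}(\vect c_0,\m P_0)$. Let $\bar\gamma$ be the least number such that $\operatorname{E}(\vect c_0,\m P_0/\bar\gamma)$ contains all of them. With error probability at most $1/4$, one can compare $\bar\gamma$ exactly with a given positive rational number of $L$ bits, and compute $\bar\gamma$ to within $2^{-N}$, in $\Ot(M(n^{\theta+\delta}L+n^\delta N))$ bit operations.
\end{corollary}

\begin{proof}
The number $\bar\gamma$ is the largest of the values $\gamma$ of the $M$ pairs. Dividing $\m P_0$ by the given number divides each $\gamma$ by it and leaves $O(L)$-bit data. Apply Theorem~\ref{th:main} to each pair, with and without this scaling, using $O(\log(2M))$ independent runs.
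\end{proof}

\section{Conclusion and Future Work}\label{sec:conclusion}

The inclusion criterion of \citet{cej} can be evaluated exactly, contact included, in $\Ot(n^{2.56}L)$ bit operations for any two ellipsoids with $L$-bit data. With schoolbook matrix multiplication, the same algorithm takes $\Ot(n^{3+\delta}L)$, against $\Ot(n^4L)$ for the direct modular method.

The result is asymptotic. We have not implemented the algorithm, and we expect floating-point bisection to remain faster on instances with a comfortable margin. We also do not claim that $\theta$ is optimal. Two questions remain open: whether the exponent can be lowered to $\omega$ for arbitrary pairs, and whether the test can be made deterministic at the same cost.

\end{document}
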